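# ON THE NUMBER OF PASSES NEEDED TO SOLVE LINEAR PROGRAMS WITH MANY COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programs with $m$ equations and $n\gg m$ nonnegative variables are considered. An iteration of a barrier method can be organized as a few passes over the columns, with $s$ bits carried from one column to the next. Lower bounds are proved for every method of this kind, deterministic or randomized, when $m\ge16$ and $m\log n\le s\le n/(Cm^3)$.

Deciding feasibility requires $\Omega(m\log n/\log s)$ passes. For data with $O(\log n)$ bits, this is sharp up to a constant factor once $s$ exceeds a fixed power of $m\log n$.

For programs with primal and dual regularization parameters $\gamma$ and $\delta$, columns of norm at most 1, and a solution of 1-norm at most $X$, the worst-case error after $N$ passes is $\Omega(X^2/(\delta^2N^3))$, provided $N^3\log n\le m/C$ and $\gamma\delta N\le 1/20$. When $\gamma=0$ and $s$ is as large as above, a sampling method attains this rate to within a factor $O((\log n/\log s)^3)$. Even for well-scaled programs, 25% accuracy requires $\Omega((m/\log n)^{1/3})$ passes.

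**Key words.** linear programming, barrier methods, regularization, quasidefinite systems, column generation, pass complexity, lower bounds

**AMS subject classifications.** 65K05, 68Q17, 90C05, 90C51, 90C60

## 1. Introduction.

We define a *pass* over the linear program (LP)

$$\underset{x}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$, to be one visit to each column $(a_j,c_j)$ in turn. Barrier methods can be carried out in passes. Gill, Saunders, and Shinnerl [GSS96] apply such a method to regularized problems of the form

$$\underset{x,\,p}{\text{minimize}}\ \ c^Tx+\tfrac12\|\gamma x\|^2+\tfrac12\|p\|^2\quad\text{subject to}\quad Ax+\delta p=b,\quad x\ge0.\tag{1.2}$$

Each iteration involves a quasidefinite matrix $K$, with $H$ diagonal, or its reduced form $M$:

$$K=\begin{pmatrix}H&A^T\\A&-\delta^2I\end{pmatrix},\qquad M=\delta^2I+\sum_{j}\frac{a_ja_j^T}{H_{jj}}.\tag{1.3}$$

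One pass suffices to accumulate $M$. The analysis in [GSS96] shows how $\gamma$ and $\delta$ govern the stability of each factorization, and 20 to 30 iterations are reported to be typical. We ask how many iterations are unavoidable, and how much regularization can reduce that number. No restriction is placed on the barrier function or the search directions, and the entries of $A$ may be inspected freely.

An example shows where the difficulty lies. Let $\mu(v)=(1,v,v^2)^T$, and let $z$ be an integer between 1 and $w$. The three equations

$$\sum_{v=1}^w x_v\,\mu(v)=\mu(z),\qquad x\ge0,\tag{1.4}$$

imply $\sum x_v=1$ and $\sum x_v(v-z)^2=0$. Hence $x_z=1$ and all other variables vanish. Three rows thus select one column from arbitrarily many. That column can supply the right-hand side for three further rows, and so on. A method that cannot store the columns must find the selected ones essentially one at a time.

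Our bounds on the number of passes are summarized below, with constant factors omitted and $r=\lceil2\log n/\log s\rceil$. Here $s$ is the number of bits carried between columns. The lower bounds need Assumption 2.1. The upper bounds, as tabulated, need data with $O(\log n)$ bits and $s\ge(m\log n)^C$.

| Task | Necessary | Sufficient |
|---|---|---|
| Decide whether (1.1) is feasible | $mr$ | $mr$ |
| Find the value of (1.2) to within $\epsilon$, with $\gamma=0$ | $(X^2/\delta^2\epsilon)^{1/3}$ | $r\,(X^2/\delta^2\epsilon)^{1/3}$ |
| Find the value of a well-scaled LP (§4.3) to within 25% | $(m/\log n)^{1/3}$ | $r\,m^{1/3}$ |

In the second row, $\|a_j\|\le1$, some solution has 1-norm at most $X$, and $1\le X^2/(\delta^2\epsilon)\le m/(C\log n)$.

The closest earlier work is that of Assadi, Karpov, and Zhang [AKZ19], who improved results of Chan and Chen [CC07]. They implemented Clarkson's method [Cla95] in $O(mr)$ passes. They also showed that $N$ passes require $\Omega(n^{1/(2N)}/N^3)$ bits in dimension two. That lower bound does not grow with $m$, and we show that the full product $mr$ is needed. Polynomially many passes are known to be necessary for certain network problems [ACK19], but only when the memory is too small to hold a dense matrix of order $m$. Total communication is studied in [VWW20], [GLP24].

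For approximate solutions, the method of Lee and Sidford [LS19] can be run in about $\sqrt m\log(1/\epsilon)$ passes, up to logarithmic factors [LSZ23]. Lower bounds such as [TY96], [ABGJ18] concern particular classes of interior methods. The exponent $1/3$ is familiar from oracle models, both in lower bounds [Nem94], [KS25] and in accelerated methods [CJJ20].

**1.1. Notation.** Norms are Euclidean unless marked otherwise, and logarithms are to base 2. We write $[w]=\{1,\dots,w\}$, and $e$ is a vector of ones. The letter $C$ denotes a sufficiently large absolute constant. The optimal value of the problem under discussion is $\phi$.

A *method* has the following resources.

- It has a *shared memory* of $s$ bits, which holds the answer at the end.
- Each column has a *private record* of unlimited size, accessible only during visits to that column. This may hold $x_j$, a dual slack, and any history.
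- The vector $b$, the parameters, and random bits are always available. Computation is unrestricted.

A method *performs* a task if it answers correctly with probability at least $2/3$ on every instance.

For $\delta>0$ and $\gamma=0$, the dual of (1.2) is

$$\underset{\pi}{\text{maximize}}\ \ D(\pi)\equiv b^T\pi-\tfrac12\delta^2\|\pi\|^2\quad\text{subject to}\quad A^T\pi\le c.\tag{1.5}$$

We say that $\pi$ *violates* column $j$ if $a_j^T\pi>c_j$. If $\pi$ violates no column, then $\phi\ge D(\pi)$ for all $\gamma,\delta\ge0$.

## 2. Connection with pointer chasing.

The lower bounds hold in the following range.

ASSUMPTION 2.1. *The dimensions satisfy $m\ge16$ and $m\log n\le s\le n/(Cm^3)$.*

Let $w$ be even. Suppose that one party knows $f:[w]\to[w]$ and another knows $g:[w]\to[w]$. Put $f_t=f$ for odd $t$ and $f_t=g$ for even $t$, and define the *pointers*

$$z_0=1,\qquad z_t=f_t(z_{t-1}).$$

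The parties can find $z_k$ by exchanging $k$ short messages. Nisan and Wigderson [NW93] showed that with fewer messages they must exchange many bits. We use the following consequence of a sharper bound of Yehudayoff.

THEOREM 2.1 (see [Yeh20]). *Suppose a protocol, possibly with shared random bits, uses at most $k-2$ messages and finds the parity of $z_k$ with probability at least $2/3$ for all $f$ and $g$. Then in the worst case it exchanges at least $w/(Ck)-k\log w$ bits.*

Consider a family of problems indexed by $(f,g)$, all with the same dimensions and the same $b$. We say that it *encodes* $z_k$ if

(i) the columns in a fixed initial segment depend only on $f$, and the others depend only on $g$; and

(ii) any correct answer determines the parity of $z_k$.

The next step is the standard simulation of passes by messages.

LEMMA 2.2. *There is an absolute constant $C_0\ge16$ with the following property. If $s\ge k$ and $w\ge C_0k^2s$, a method that performs its task on a family encoding $z_k$ makes more than $(k-2)/2$ passes.*

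*Proof.* Each party keeps its own columns and their private records. A pass is simulated by sending the shared memory once in each direction. Thus $N\le(k-2)/2$ passes give at most $k-2$ messages, with fewer than $ks$ bits in all.

At $w=C_0k^2s$ we have $\log w\le\log C_0+3s$, so the bound in Theorem 2.1 exceeds $ks$ if $C_0$ is large enough. The bound increases with $w$ from that point on. ∎

The families below are padded to the prescribed size with zero rows and repeated columns. Columns that depend on neither function may be given to either party.

## 3. When the answer must be exact.

Repeated use of (1.4) spends three rows on each pointer. To obtain the factor $\log n/\log s$, we make eight rows do the work of many pointers.

**3.1. Two planar sets whose convex hulls touch.** Let $h$ be even, and consider sequences $v=(v_0,\dots,v_h)\in[w]^{h+1}$. Define

$$\mathcal F=\{v:\ v_i=f(v_{i-1})\text{ for odd }i\},\qquad \mathcal G=\{v:\ v_i=g(v_{i-1})\text{ for even }i\ge2\}.$$

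Each set has $w^{h/2+1}$ elements and is known to one party. For each value of $v_0$, they have exactly one element in common.

We map the sequences into the plane so that a line through the common element separates the other elements of $\mathcal F$ from those of $\mathcal G$. The points lie on nested parabolas that bend alternately up and down. Recursive planar constructions also underlie the two-dimensional bounds in [CC07], [AKZ19].

Put $R=16w$. For $1\le i\le h$, let $y_i=R^{h-i}v_i$ and $t_i=y_{i+1}+\dots+y_h$, and define

$$\xi(v)=\sum_{i=1}^h y_i,\qquad \eta(v)=\sum_{i=1}^h(-1)^i(y_i^2+2y_it_i),\qquad \zeta(v)=2\sum_{i=1}^h(-1)^iy_i.$$

The height of $(\xi(v),\eta(v))$ above the line of slope $\zeta(v^*)$ through $(\xi(v^*),\eta(v^*))$ is

$$E(v,v^*)=\eta(v)-\eta(v^*)-\zeta(v^*)\bigl(\xi(v)-\xi(v^*)\bigr).\tag{3.1}$$

LEMMA 3.1. *Let $v^*\in\mathcal F\cap\mathcal G$, $v\ne v^*$, and $v_0=v_0^*$. Then $E(v,v^*)>0$ if $v\in\mathcal F$, and $E(v,v^*)<0$ if $v\in\mathcal G$.*

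*Proof.* Let $i$ be the first index at which $v$ and $v^*$ differ. It is even if $v\in\mathcal F$ and odd if $v\in\mathcal G$. We must show that $E$ has the sign of $(-1)^i$.

With asterisks marking quantities that belong to $v^*$, we have $E=\sum_l(-1)^lE_l$, where

$$E_l=y_l^2+2y_lt_l-(y_l^*)^2-2y_l^*t_l^*-2y_l^*(\xi-\xi^*).$$

For $l<i$ we have $y_l=y_l^*$ and $t_l-t_l^*=\xi-\xi^*$, so $E_l=0$. Put $\Delta=y_i-y_i^*$. Then $\xi-\xi^*=\Delta+t_i-t_i^*$, which gives $E_i=\Delta^2+2\Delta t_i$. Since $\sum_{l>i}(y_l^2+2y_lt_l)=t_i^2$,

$$\sum_{l>i}|E_l|\le t_i^2+(t_i^*)^2+2t_i^*|\xi-\xi^*|.$$

Finally, $0\le t_i,t_i^*\le wR^{h-i}/(R-1)\le|\Delta|/8$. Hence

$$|E-(-1)^i\Delta^2|\le\bigl(\tfrac14+\tfrac1{32}+\tfrac9{32}\bigr)\Delta^2<\Delta^2.\qquad∎$$

**3.2. The constraints.** We use $T$ blocks. Block $t$ has nonnegative variables $x_{t,v}$ for $v\in\mathcal F$ and $\bar x_{t,v}$ for $v\in\mathcal G$. Its eight equations are

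$$\begin{aligned}
\sum_{\mathcal F}x_{t,v}\,\mu(v_0)&=\sum_{\mathcal G}\bar x_{t-1,v}\,\mu(v_h),\\
\sum_{\mathcal F}x_{t,v}\,\mu(v_0)&=\sum_{\mathcal G}\bar x_{t,v}\,\mu(v_0),\\
\sum_{\mathcal F}x_{t,v}\begin{pmatrix}\xi(v)\\ \eta(v)\end{pmatrix}&=\sum_{\mathcal G}\bar x_{t,v}\begin{pmatrix}\xi(v)\\ \eta(v)\end{pmatrix}.
\end{aligned}\tag{3.2}$$

For $t=1$, the first right-hand side is replaced by $\mu(1)$.

LEMMA 3.2. *System (3.2) has exactly one nonnegative solution. In block $t$, both $x_t$ and $\bar x_t$ are the unit vector indexed by $v^*=(z_{(t-1)h},\dots,z_{th})$.*

*Proof.* These vectors satisfy (3.2). For uniqueness, suppose the claim holds for the blocks before $t$. The first right-hand side is then $\mu(v_0^*)$. As in (1.4), the first two lines show that $x_t$ and $\bar x_t$ each sum to 1 and are supported on sequences with $v_0=v_0^*$.

Now $E(v,v^*)$ is an affine function of $(\xi(v),\eta(v))$. The third line therefore gives

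$$\sum_{\mathcal F}x_{t,v}E(v,v^*)=\sum_{\mathcal G}\bar x_{t,v}E(v,v^*).$$

By Lemma 3.1, the left side is nonnegative and the right side is nonpositive. Both vanish, and so both vectors are supported on $v^*$. ∎

In the last block, we replace the column of $\bar x_{T,v}$ by zero whenever $v_h$ is even. The resulting system is feasible if and only if $z_{hT}$ is odd. It remains to choose the parameters.

THEOREM 3.3. *Under Assumption 2.1, any method that decides whether $Ax=b$, $x\ge0$ is feasible makes at least*

$$\frac{m\log n}{C\log s}$$

*passes. This holds even if the data are integers of magnitude at most $n^8$ and each column has at most eight nonzeros.*

*Proof.* Let $w$ be the least even integer with $w\ge C_0s^3$, and put $\ell=\lfloor\log(n/m)/\log w\rfloor$. Since $m\le w$,

$$\log n\le(\ell+2)\log w=O\bigl((\ell+2)\log s\bigr).\tag{3.3}$$

Suppose first that $\ell\ge2$. Take $h=2(\ell-1)$, $T=\lfloor m/8\rfloor$, and $k=hT$. The system above has at most $m$ rows and $2Tw^\ell\le n$ columns. Its entries are at most $R^{2h}\le w^{4h}\le n^8$ in magnitude, because $|\eta|\le\xi^2$ and $\xi\le R^h$. It encodes $z_k$. Also $k\le m\log n\le s$, so $w\ge C_0k^2s$ and Lemma 2.2 applies. Since $k\ge4$, more than $k/4=\Omega(m\ell)$ passes are needed, and (3.3) gives the result.

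If $\ell\le1$, then (3.3) shows that a bound of $\Omega(m)$ suffices. Take $k=\lfloor m/3\rfloor$, and now let $w$ be the least even integer with $w\ge C_0k^2s$. For $t=1,\dots,k$, impose

$$\sum_{v\in[w]}x_{t,v}\,\mu(v)=\sum_{v\in[w]}x_{t-1,v}\,\mu(f_{t-1}(v)),$$

with right-hand side $\mu(1)$ when $t=1$. By (1.4), $x_t$ must be the unit vector indexed by $z_{t-1}$. Replace the column of $x_{k,v}$ by zero whenever $f_k(v)$ is even. The system then encodes $z_k$, and it has $kw\le n$ columns by Assumption 2.1. Lemma 2.2 applies again. ∎

## 4. When an approximate answer is enough.

The systems of §3 may be very sensitive to perturbation. We next show that regularization and good scaling do not remove the need for polynomially many passes. The vectors $\mu(v)$ are replaced by nearly orthogonal unit vectors.

**4.1. A chain of columns.** Fix $k\le m-1$, put $d=k+1$, and let $w$ be the least even integer with $w\ge C_0k^2s$. Under Assumption 2.1, we have $s\ge k$ and $dw+2m\le n$.

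Let $0\le\kappa\le\theta\le\frac12$ with $\theta>0$, and let $m_0$ be the least perfect square with $m_0\ge16\theta^{-2}\ln w$. There exist $w$ vectors in $\mathbb R^{m_0}$, with entries $\pm m_0^{-1/2}$, whose pairwise inner products are at most $\theta/2$ in magnitude. Indeed, for random signs, Hoeffding's inequality bounds the probability that a given pair fails by $2\exp(-m_0\theta^2/8)\le2/w^2$.

Divide $dm_0$ rows into blocks $0,\dots,k$. Let $u_{t,v}$ be the $v$th of these vectors placed in block $t$. Define the columns

$$\begin{aligned}
a_{t,v}&=\tfrac12\bigl(u_{t-1,v}-(1-\kappa)u_{t,f_t(v)}\bigr),&&1\le t\le k,\ v\in[w],\\
a_{d,v}&=\tfrac12u_{k,v},&&v\text{ odd}.
\end{aligned}\tag{4.1}$$

All have norm at most 1. We call $a_{t,z_{t-1}}$ the $t$th *path column*. The $d$th path column exists only if $z_k$ is odd. Put

$$\bar b=\tfrac12u_{0,1},\qquad \bar\pi=\sum_{t=0}^ku_{t,z_t},$$

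so that $\bar b^T\bar\pi=\frac12$, $\|\bar\pi\|^2=d$, and $\|\bar\pi\|_\infty\le\theta/2$.

LEMMA 4.1. *If $z_k$ is odd, then $\bar b=\sum_{t=1}^d(1-\kappa)^{t-1}a_{t,z_{t-1}}$. If $z_k$ is even, then $a^T\bar\pi\le\theta/2$ for every column $a$ in (4.1).*

*Proof.* The sum telescopes. For the second claim, a path column with $t\le k$ has $a^T\bar\pi=\kappa/2$. Any other column with $t\le k$ has $u_{t-1,v}^T\bar\pi\le\theta/2$ and $u_{t,f_t(v)}^T\bar\pi\ge-\theta/2$. Finally, $a_{d,v}^T\bar\pi\le\theta/4$ because $v\ne z_k$. ∎

**4.2. Regularized LP.** We first take $\kappa=0$.

THEOREM 4.2. *Let Assumption 2.1 hold, and let $\delta>0$, $X>0$, $N\ge1$, and $d=2N+3$. Suppose that*

$$N^3\log n\le m/C\qquad\text{and}\qquad 0\le\gamma\delta\le1/(4d).$$

*Consider the problems (1.2) that have $\|a_j\|\le1$ for all $j$ and a solution with $\|x^*\|_1\le X$. No method with $N$ passes finds $\phi$ on this class to within*

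$$\frac{X^2}{600\,\delta^2d^3}.$$

*Proof.* Use (4.1) with $k=2N+2$, $\kappa=0$, and $\theta=1/(4d)$. It has $O(N^3\log n)$ rows, which is at most $m$. Set

$$b=\bar b/d,\qquad c=\lambda e,\qquad \lambda=1/(16\delta^2d^3).$$

If $x$ has at most $d$ nonzeros, each at most $1/d$, then $\frac12\|\gamma x\|^2\le\gamma^2/(2d)\le\lambda/2$.

If $z_k$ is odd, weight $1/d$ on each path column gives $Ax=b$. Hence $\phi\le3\lambda/2$.

If $z_k$ is even, Lemma 4.1 shows that $\pi=\bar\pi/(2\delta^2d^2)$ violates no column. Hence

$$\phi\ge D(\pi)=\frac1{4\delta^2d^3}-\frac1{8\delta^2d^3}=2\lambda.$$

To bound $x^*$ in either case, give weight $(d-t)/d^2$ to the $t$th path column for $t\le k$. Then $e^Tx\le\frac12$ and $b-Ax=\bar\pi/(2d^2)$, so $\frac12\|p\|^2=2\lambda$. It follows that $\lambda\|x^*\|_1\le\phi\le3\lambda$.

Now multiply $b$ and $c$ by $X/3$. This multiplies $x^*$ by $X/3$ and $\phi$ by $X^2/9$. The problems then lie in the stated class, and the values in the two cases differ by at least $X^2/(288\delta^2d^3)$. An estimate of the stated accuracy determines the parity of $z_k$, and Lemma 2.2 applies. ∎

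The restriction on $\gamma$ is mild. With $\gamma=\delta=10^{-3}$, the largest values used in [GSS96], it holds for all $N\le10^5$.

**4.3. Well-scaled LP.** We call (1.1) *well scaled* if $c=e$, every column has norm at most 1, and the columns of $I$ and $-I$ occur in $A$. Such a problem is feasible and bounded for every $b$. Its dual feasible region contains the unit ball and lies in the cube $\|\pi\|_\infty\le1$. A positive $\kappa$ now gives a bound that grows with the accuracy requested.

THEOREM 4.3. *Let Assumption 2.1 hold, and let $0<\epsilon\le\frac14$. Any method that finds $\phi$ with relative error at most $\epsilon$ for well-scaled problems makes at least*

$$\frac1C\min\left\{\frac m{\log n},\ \left(\frac{m\log^2(1/\epsilon)}{\log n}\right)^{1/3}\right\}$$

*passes.*

*Proof.* Suppose $N\ge1$ is smaller than this. Put $k=2N+2$ and $L=\lfloor\log(1/(2\epsilon))\rfloor$, so that $L\ge\frac13\log(1/\epsilon)$. Use (4.1) with

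$$\kappa=\theta=\min\{\tfrac12,\ L/(2d)\}.$$

The number of rows is $O(\max\{d,\,d^3/L^2\}\log n)$, which is at most $m$. Pad to $m$ rows, append $I$ and $-I$, and set $b=\bar b$ and $c=e$.

If $z_k$ is even, then $\pi=2\bar\pi/\theta$ violates no column, and $\phi\ge1/\theta$. If $z_k$ is odd, Lemma 4.1 gives

$$\phi\le\frac{1-(1-\theta)^d}{\theta}\le\frac{1-2\epsilon}{\theta},$$

because $(1-\theta)^d\ge4^{-\theta d}\ge2^{-L}\ge2\epsilon$. Since $(1+\epsilon)(1-2\epsilon)<1-\epsilon$, the estimate determines the parity of $z_k$. This contradicts Lemma 2.2. ∎

## 5. A method that approaches the bounds.

Throughout this section, we assume that (1.2) has $\gamma=0$, $\delta>0$, and a solution $(x^*,p^*)$. The method below is a variant of Clarkson's sampling method [Cla95], [AKZ19]. Its finite termination follows by Clarkson's argument. We show that it also converges at the rate $N^{-3}$, without extrapolation or step-length parameters.

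**5.1. The method.** Fix integers $N$, $q$, and $r$ with $1\le r\le2\log n$. Start with an empty working set $S$, and repeat the following steps for $k=1,\dots,N$.

1. The *level* of a column is the number of vectors among $\pi_1,\dots,\pi_{k-1}$ that violate it. For each nonempty level $i<r$, draw $q$ columns of that level independently and uniformly, and add them to $S$.
2. Solve (1.2) using only the columns in $S$. Let $\phi_k$ be the optimal value, and let $\pi_k$ maximize $D(\pi)$ subject to $a_j^T\pi\le c_j$ for $j\in S$.

Step 1 takes one pass by reservoir sampling, and no private records are needed. Step 2 yields a feasible point of (1.2) with objective value $\phi_k=D(\pi_k)\ge\phi$.

We use the $\epsilon$-net theorem [HW87], [BEHW89] in the following form. Consider a family of subsets of a finite set, with Vapnik–Chervonenkis dimension at most $\nu$, and let $0<\alpha,\beta\le\frac12$. With probability at least $1-\beta$, a uniform sample of size $C\alpha^{-1}(\nu\log(1/\alpha)+\log(1/\beta))$ meets every member that contains more than a fraction $\alpha$ of the set. The sets $\{j:a_j^T\pi>c_j\}$ are cut out by homogeneous halfspaces in $\mathbb R^{m+1}$, so we may take $\nu=m+1$.

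LEMMA 5.1. *For some $q=O(mNn^{1/r}\log(nN))$, with probability at least $9/10$, each column is violated by fewer than $r$ of the vectors $\pi_1,\dots,\pi_N$.*

*Proof.* Take $\alpha=n^{-1/r}/(2N)$ and $\beta=1/(10rN)$. Apply the theorem to each iteration and level, conditionally on the earlier iterations. Since $\pi_k$ violates no sampled column, with probability at least $9/10$ every $\pi_k$ violates at most a fraction $\alpha$ of each current level $i<r$.

Let $n_i$ be the number of columns violated at least $i$ times during the whole run. Level $i$ never contains more than $n_i$ columns, so $n_{i+1}\le N\alpha n_i$. Hence $n_r\le(N\alpha)^rn=2^{-r}<1$. ∎

The method stores $O(rmN^2n^{1/r}\log(nN))$ columns and $N$ dual vectors. For rational data, each $\pi_k$ is determined by a linear system involving at most $m$ columns. Its length in bits is therefore polynomial in $m$ and the length of the entries.

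**5.2. Convergence.** An iterate can be far from optimal only if it violates columns used by $x^*$. By Lemma 5.1, each such column can be blamed fewer than $r$ times.

THEOREM 5.2. *With probability at least $9/10$, the following statements hold.*

(i) *If $N\ge mr$, then $\phi_N=\phi$.*

(ii) *If $N>r$ and $\|a_j\|\le1$ for all $j$, then*

$$\phi_N-\phi\le\frac{2\|x^*\|_1^2}{\delta^2}\left(\frac r{N-r}\right)^3.\tag{5.1}$$

*Proof.* Assume the conclusion of Lemma 5.1. The errors $\epsilon_k=\phi_k-\phi$ are nonnegative and nonincreasing. Substituting $b=Ax^*+\delta p^*$ in (1.5) gives

$$D(\pi)=\phi+(x^*)^T(A^T\pi-c)-\tfrac12\|p^*-\delta\pi\|^2.$$

Hence, if $V_k$ is the set of columns violated by $\pi_k$,

$$\epsilon_k\le\sum_{j\in V_k}x_j^*\,(a_j^T\pi_k-c_j).\tag{5.2}$$

For (i), note that with $p=p^*$ fixed, (1.2) is an LP. We may therefore choose $x^*$ with at most $m$ nonzeros. By (5.2), one of the corresponding columns is violated whenever $\epsilon_k>0$. This can happen at most $m(r-1)$ times.

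For (ii), let $x^*$ be any solution, and suppose $\epsilon_N>0$. Put $\chi_k=\sum_{j\in V_k}x_j^*$. Then $\chi_k>0$ by (5.2), and

$$\sum_{k=1}^N\chi_k\le r\|x^*\|_1.\tag{5.3}$$

If $l>k$, then $\pi_l$ is feasible for the problem that defines $\pi_k$. The strong concavity of $D$ gives

$$\tfrac12\delta^2\|\pi_l-\pi_k\|^2\le\epsilon_k-\epsilon_l.$$

Let $k\le N-r$ and $j\in V_k$. Some $\pi_l$ with $k<l\le k+r$ does not violate column $j$. Consequently,

$$a_j^T\pi_k-c_j\le\|\pi_k-\pi_l\|\le\delta^{-1}\sqrt{2(\epsilon_k-\epsilon_{k+r})}.$$

With (5.2), this gives $\epsilon_k^2\le2\chi_k^2\delta^{-2}(\epsilon_k-\epsilon_{k+r})$, and so

$$\frac1{\epsilon_{k+r}}-\frac1{\epsilon_k}\ge\frac{\epsilon_k-\epsilon_{k+r}}{\epsilon_k^2}\ge\frac{\delta^2}{2\chi_k^2}.$$

Sum over $k=1,\dots,N-r$. The left side telescopes to at most $r/\epsilon_N$. By (5.3) and the convexity of $t\mapsto t^{-2}$,

$$\frac r{\epsilon_N}\ge\frac{\delta^2}2\,\frac{(N-r)^3}{r^2\|x^*\|_1^2}.$$

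This is (5.1). ∎

**5.3. Removing the regularization.** For a well-scaled problem, $\delta$ can be chosen to balance (5.1) against the perturbation that it causes.

THEOREM 5.3. *For a well-scaled LP and $0<\epsilon\le1$, a feasible point with cost at most $(1+\epsilon)\phi$ can be found with probability at least $9/10$ in*

$$N=r+\lceil2r(m/\epsilon^2)^{1/3}\rceil$$

*passes. The storage is that of $\lceil\log m\rceil+1$ copies of the method of §5.1.*

*Proof.* We may assume $b\ne0$. We have $\|b\|_1/\sqrt m\le\|b\|\le\phi\le\|b\|_1$. Run copies of the method simultaneously with $\delta^2=2^{-i}\epsilon\|b\|_1/m$ for $i=0,\dots,\lceil\log m\rceil$. One of them has

$$\epsilon\phi/(2m)\le\delta^2\le\epsilon\phi/m.$$

Its regularized optimal value is at most $\phi$, and hence so is the 1-norm of its solution $x^*$.

The final residual $\delta p$ can be removed with columns of $\pm I$, at a cost $\delta\|p\|_1\le\frac12\|p\|^2+\frac12\delta^2m$. By (5.1), the resulting feasible point has cost at most

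$$\phi_N+\tfrac12\delta^2m\le\phi+\frac{4m\phi}{\epsilon}\left(\frac r{N-r}\right)^3+\frac{\epsilon\phi}2\le(1+\epsilon)\phi.$$

Every copy yields a feasible point in this way, and we return the cheapest. ∎

If $r=\lceil2\log n/\log s\rceil$, then $n^{1/r}\le\sqrt s$. For the values of $N$ below, the method therefore fits in $s$ bits once $s\ge(m\log n)^C$. Also, (1.2) with $c=0$, $\gamma=0$, and $\delta=1$ has value zero exactly when (1.1) is feasible. Combining §§3–5, we obtain the following.

RESULT 5.1. *Let Assumption 2.1 hold, let $s\ge(m\log n)^C$, and let the data and parameters be rationals with $O(\log n)$ bits. Put $r=\lceil2\log n/\log s\rceil$.*

(i) *The number of passes needed to decide feasibility is $\Theta(m\log n/\log s)$.*

(ii) *On the class in Theorem 4.2, with $\gamma=0$, $N\ge2r$, and $N^3\log n\le m/C$, the least attainable error lies between $X^2/(C\delta^2N^3)$ and $16r^3X^2/(\delta^2N^3)$.*

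(iii) *For well-scaled problems, the number of passes needed for 25% accuracy lies between $(m/\log n)^{1/3}/C$ and $Crm^{1/3}$.*

When $s$ is a fixed power of $n$, the number $r$ is constant and (ii) is sharp up to a constant factor.

## 6. An application to barrier methods.

Consider a barrier method that works with the reduced matrix $M$ in (1.3), using words of $B\ge\log n$ bits. The quantities indexed by $j$ are kept in the private records.

One pass accumulates $M$ and the right-hand side. The matrix is then factorized in shared memory. A second pass recovers the primal search direction and performs the ratio tests. A corrector step takes a bounded number of further passes, as does an update of weights based on the numbers $a_j^TM^{-1}a_j$.

The shared memory has $O(m^2B)$ bits, so Assumption 2.1 holds when $m\ge16$ and $n$ is a sufficiently large multiple of $m^5B$. Theorem 4.3 then gives the following.

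RESULT 6.1. *Suppose that a barrier method uses $O(1)$ passes per iteration and $O(m^2)$ shared words of $B\ge\log n$ bits. Let $m\ge16$, and let $n/(m^5B)$ be sufficiently large. Then the method needs $\Omega((m/\log n)^{1/3})$ iterations in the worst case to find the value of a well-scaled LP to within 25%.*

This is true for every choice of barrier function, weights, regularization, and step lengths, including random choices. In particular, if $B$ is polynomial in $m$ and $\log n$, the iteration count of such a method cannot be bounded by a polynomial in $\log n$.

## 7. Conclusions.

We have determined, up to a constant factor, the number of passes needed to decide feasibility in the range of Result 5.1. Clarkson's method is optimal there in its joint dependence on $m$, $n$, and $s$.

Regularization changes the answer. The parameter $\delta$, which helps to make $K$ quasidefinite and its factorization stable, also permits an error of order $X^2/(\delta^2N^3)$ for fixed $r$, with no further dependence on $m$. Under the conditions of Theorem 4.2, no method improves on that order.

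The results have limits. The lower bounds require $n$ to be polynomially larger than $m$, so they say nothing about nearly square problems such as those tested in [GSS96]. They concern a worst-case ordering of the columns, and they do not cover methods that move unrestricted amounts of data between columns. The upper bounds in §5 are for $\gamma=0$ and for variables with no upper bounds.

Finally, we have not determined the number of passes needed when $\epsilon$ is inversely polynomial in $m$. Apart from logarithmic factors, Theorem 4.3 gives a lower bound of $m^{1/3}$, while [LSZ23] gives an upper bound of $m^{1/2}$.
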